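\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{On weak convergence of the projected gradient method in Hilbert spaces without regularity assumptions on the gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bello Cruz and de Oliveira proved that the projected gradient method with the Armijo line search converges weakly when the gradient of the convex objective is uniformly continuous on bounded sets. We show that this hypothesis cannot simply be deleted: for every choice of the parameters, the method can converge to a nonoptimal point of a Lipschitz and Gateaux differentiable convex function. We then add a safeguard, which is inactive as long as the line search ends within a prescribed number of trials. With it, the whole sequence converges weakly to a solution, and its values to the optimal one, for every continuous convex objective that has a minimizer. Neither differentiability nor boundedness on bounded sets is needed. The safeguard also gives faster convergence under the original hypothesis. If the gradient has modulus of continuity $\omega$, the worst-case error of the classical method after $n$ iterations is of order $\omega(1/n)$. For H\"older exponent $p$ this is $n^{-p}$, whereas the last iterate of the safeguarded method has error $o\big(n^{-(1+p)/2}(\log n)^{1-p}\big)$.
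\end{abstract}

{\small
\noindent{\bf Keywords:} Armijo line search; Convex minimization; Modulus of continuity; Projected gradient method; Weak convergence.

\noindent{\bf Mathematics Subject Classification (2020):} 90C25, 90C30, 65K05.
}

\section{Introduction}

We consider the problem
\begin{equation}\label{P}
\min\, f(x)\;\mbox{ s.t. }\;x\in C,
\end{equation}
where $C$ is a nonempty closed convex subset of a real Hilbert space $\HH$. Our only standing assumption is that $f:\HH\to\RR\cup\{+\infty\}$ is convex, and is finite and continuous at each point of $C$. The optimal value is $f_*\in[-\infty,\infty)$ and the solution set is $S_*$.

For Gateaux differentiable $f$, a standard way to solve \eqref{P} is the projected gradient method with the Armijo search along the feasible direction. Its parameters are $\theta,\delta\in(0,1)$ and a sequence $(\beta_k)_{k\in\NN}\subset[\check\beta,\hat\beta]$, where $0<\check\beta\le\hat\beta<\infty$. We keep the name that it has in \cite{BO}.

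\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm A1}

\medskip
{\bf Initialization Step:} Choose $x^0\in C$.

{\bf Iterative Step:} Let $w^k=P_C(x^k-\beta_k\nabla f(x^k))$. Find the smallest $j\in\NN$ with
\[
f\big(x^k+\theta^j(w^k-x^k)\big)\le f(x^k)-\delta\theta^j\la\nabla f(x^k),x^k-w^k\ra,
\]
and put $\alpha_k=\theta^j$ and $x^{k+1}=\alpha_kw^k+(1-\alpha_k)x^k$.
\end{minipage}}\end{center}

In finite dimension the iterates converge to a solution whenever one exists \cite{Iusem}. The main theorem of Bello Cruz and de Oliveira \cite{BO} gives weak convergence in Hilbert spaces, provided that $S_*\neq\emptyset$ and $\nabla f$ is uniformly continuous on bounded sets. It was extended to forward-backward splitting by Bello Cruz and Nghia \cite{BN} and by Salzo \cite{Salzo}. For problem \eqref{P}, Salzo requires uniform continuity only on the weakly compact subsets of $C$. He also proves convergence of the values, with the rate $o(1/n)$ when $\nabla f$ is Lipschitz on those sets.

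Less regular objectives can be treated with exogenous stepsizes. Alber, Iusem and Solodov \cite{AIS} proved weak convergence when $\partial f$ is bounded on bounded sets, and Kiwiel \cite{Kiwiel} did so under mild conditions that even allow quasiconvex functions. Such steps are fixed in advance and ignore the function values, which is the drawback that motivated \cite{BO}.

Another possibility is to add a tolerance to the line search test. Summable tolerances appear in \cite{LF}. The universal primal gradient method of Nesterov \cite{Nesterov} uses a tolerance proportional to a prescribed accuracy. For a $p$-H\"older gradient it reaches that accuracy at the rate $n^{-(1+p)/2}$, but it is not designed to converge to a solution. The adaptive methods of \cite{OLLTP} need no prescribed accuracy and converge in $\RR^d$ for locally $p$-H\"older gradients, with the slower guarantee $O(n^{-p})$. The algorithm closest to ours is that of Ferreira, Grapiglia, Santos and Souza \cite{FGSS}. They combine a vanishing tolerance with backtracking, and recover the guarantees of the subgradient method for Lipschitz convex functions on $\RR^d$.

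Our purpose is to remove every hypothesis on the gradient from the theorem of \cite{BO} while keeping its line search. Some change in the algorithm is unavoidable, because Algorithm A1 can fail for a Lipschitz and Gateaux differentiable $f$ (Proposition~\ref{fail}). We therefore limit the number of Armijo trials. When the limit is exceeded, we scale down $\beta_k$ and allow a small tolerance. Until that happens, the iterates are those of Algorithm A1.

The main result, Theorem~\ref{main}, says that under the standing assumption alone the values tend to $f_*$, and the iterates converge weakly to a solution if there is one. We also make the theorem of \cite{BO} quantitative. Theorem~\ref{rateA} determines the worst-case rate of Algorithm A1 in terms of the modulus of continuity of $\nabla f$. Theorem~\ref{rateB} gives a rate for the last iterate of the safeguarded method. This rate is never of larger order, and it is better by a power of $n$ for every H\"older exponent below one. The method uses no information about the modulus.

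Section 2 collects auxiliary facts. Section 3 contains the counterexample and the convergence theorem, Section 4 treats the rates, and Section 5 discusses the limits of the results.

We write $P_C$ for the metric projection onto $C$, $I_C$ for the indicator function of $C$, and $B(x,r)$ for the closed ball with center $x$ and radius $r$. The set $\NN$ contains $0$. When a sequence of iterates is given, $f_k$ stands for $f(x^k)$.

\section{Preliminaries}

We use the following standard facts; see \cite{BC}. At a point where a convex function is finite and continuous, its subdifferential is nonempty, and the subgradients are bounded on a neighborhood of that point. If the subdifferential at such a point is a singleton, the function is Gateaux differentiable there. The function $f+I_C$ is convex and lower semicontinuous, hence weakly lower semicontinuous.

\begin{proposition}\label{proj}
Let $x,z\in C$, $g\in\HH$, $t>0$ and $w=P_C(x-tg)$. Then:
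\begin{itemize}
\item[\bf(i)] $t\la g,w-z\ra\le\la x-w,w-z\ra$;
\item[\bf(ii)] $\|x-w\|^2\le t\la g,x-w\ra$ and $\|x-w\|\le t\|g\|$;
\item[\bf(iii)] $\|w-z\|^2\le\|x-z\|^2+2t\la g,z-w\ra$.
\end{itemize}
\end{proposition}
\begin{proof}
Item (i) is the variational characterization of the projection, and (ii) follows from it with $z=x$. For (iii), insert (i) in the identity $\|w-z\|^2=\|x-z\|^2-\|x-w\|^2-2\la x-w,w-z\ra$.
\end{proof}

\begin{lemma}[Opial \cite{Opial}]\label{opial}
Let $S\subset\HH$ be nonempty. If $(\|x^k-z\|)_{k\in\NN}$ converges for every $z\in S$, and every weak cluster point of $(x^k)_{k\in\NN}$ lies in $S$, then $(x^k)_{k\in\NN}$ converges weakly to a point of $S$.
\end{lemma}

The next elementary inequality will replace all boundedness assumptions on $\partial f$. We use it as in the classical proof that a sequence which is Fej\'er monotone with respect to a ball has finite length \cite[Chapter 5]{BC}.

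\begin{lemma}\label{ball}
Suppose that $f\le b$ on $B(z,\rho)$. Then, for all $x\in C$ and $g\in\partial f(x)$,
\[
\la g,x-z\ra\ge\rho\|g\|+f(x)-b .
\]
\end{lemma}
\begin{proof}
Take the supremum over $y\in B(z,\rho)$ in $b\ge f(x)+\la g,y-x\ra$.
\end{proof}

In infinite dimension, continuity is much weaker than boundedness on bounded sets, as a well-known example shows.

\begin{example}\label{ex}
On $\ell^2$ let $f(x)=\sum_{j\ge1}x_j^{2j}$. This function is convex, finite and lower semicontinuous, hence continuous. Its value at twice the $j$-th unit vector is $4^j$. Thus $f$ and $\partial f$ are unbounded on $B(0,2)$, and for $C=\ell^2$ the hypotheses of \cite{AIS,BO,BN,Salzo} all fail.
\end{example}

Our counterexamples use the Huber function $h_\tau:\RR\to\RR$, $\tau>0$. It equals $t^2/(2\tau)$ for $|t|\le\tau$ and $|t|-\tau/2$ otherwise. It is convex, and $h_\tau'$ is $(1/\tau)$-Lipschitz with values in $[-1,1]$.

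\section{Weak Convergence of a Safeguarded Projected Gradient Method}

\subsection{Failure of the Classical Line Search}

Descent methods are known to jam at points of nondifferentiability \cite{Wolfe,AO}. In infinite dimension they can also jam when there is no such point.

\begin{proposition}\label{fail}
Let $C=\HH=\RR\times\ell^2$, and let $\theta$, $\delta$ and $(\beta_k)_{k\in\NN}$ be given. There are a Lipschitz and Gateaux differentiable convex function $f:\HH\to\RR$ with $S_*\neq\emptyset$, and a point $x^0$, such that the iterates of Algorithm A1 converge strongly to a point outside $S_*$.
\end{proposition}
\begin{proof}
Put $q=\delta^2$. Choose integers $0\le j_0<j_1<\cdots$ so that $t_k:=\beta_k\theta^{j_k}$ satisfies $t_{k+1}\le(1-q)t_k/2$. Define
\[
m_k=q\sum_{j\ge k}t_j,\qquad \kappa_k=q(1-q)t_k,\qquad b_k=m_k+\kappa_k/2 .
\]
We have $m_k\le 2qt_k/(1+q)$ and $\kappa_k/2\le(1-q)t_k/(1+q)$. Also, $b_k-\kappa_k-b_{k+1}=qt_k-(\kappa_k+\kappa_{k+1})/2\ge0$. Hence
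\begin{equation}\label{bk}
b_k\le t_k,\qquad b_k-\kappa_k\ge b_{k+1}>0 .
\end{equation}

Let $U=\{u\in\ell^2\mid u_j\ge0 \mbox{ for all } j,\ \sum_ju_j\le1\}$, a bounded closed convex set, and let
\[
F(\xi)=\max_{u\in U}\Big\{\la u,\xi\ra-\frac12\sum_{j\ge0}\kappa_ju_j^2\Big\}.
\]
The function $F$ is convex, nonnegative and $1$-Lipschitz, and $F(0)=0$. By Fenchel duality, $\partial F(\xi)$ is the set of maximizers, which is a singleton by strict concavity. So $F$ is Gateaux differentiable. Writing $e^k$ for the $k$-th unit vector, the optimality condition for the maximum shows that
\begin{equation}\label{vertex}
\xi_k-\kappa_k\ge\max\Big\{0,\sup_{j\ne k}\xi_j\Big\}\quad\Longrightarrow\quad\nabla F(\xi)=e^k,\quad F(\xi)=\xi_k-\kappa_k/2 .
\end{equation}

Set $f(s,\xi)=\sqrt\delta\,h_1(s)+F(\xi)$. Then $f_*=0$, and this value is attained at the origin. Define $x^k=(s_k,\xi^k)$ by
\[
s_k=1+\sqrt\delta\sum_{j\ge k}t_j,\qquad \xi^k_j=b_j-t_j\ \ (j<k),\qquad \xi^k_j=b_j\ \ (j\ge k).
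\]
By \eqref{bk} and \eqref{vertex}, $F(\xi^k)=m_k$ and $\nabla f(x^k)=(\sqrt\delta,e^k)$. In particular, $x^{k+1}=x^k-t_k\nabla f(x^k)$. The same two relations give $F(\xi^k-te^k)=m_{k+1}$ for every $t\ge t_k$. For these $t$,
\[
f(x^k)-f\big(x^k-t\nabla f(x^k)\big)\le\delta t+qt_k,
\]
with equality at $t=t_k$. The Armijo test asks for a decrease of at least $\delta t\|\nabla f(x^k)\|^2=\delta t+qt$. It therefore rejects every $t>t_k$ and accepts $t_k$. So $(x^k)_{k\in\NN}$ is the sequence generated by Algorithm A1. It converges strongly because $\sum_kt_k<\infty$, and $f(x^k)\ge\sqrt\delta/2$ for all $k$.
\end{proof}

\subsection{Algorithm and Convergence Analysis}

Besides $\theta$, $\delta$ and $(\beta_k)_{k\in\NN}$, fix $J\in\NN$ and a nonincreasing sequence of positive numbers $(\eta_k)_{k\in\NN}$ with
\begin{equation}\label{eta}
\sum_{k=0}^\infty\eta_k=\infty,\qquad\sum_{k=0}^\infty\eta_k^2<\infty .
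\end{equation}
These numbers are not stepsizes. They enter only through the tolerance
\[
\nu_k(\gamma)=(1-\gamma)\min\big\{\eta_k^2/\gamma,\ \sqrt\gamma\big\},\qquad\gamma\in(0,1].
\]

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm B}

\medskip
{\bf Initialization Step:} Choose $x^0\in C$, and put $\gamma=1$ and $k=0$.

{\bf Iterative Step 1:} Choose any $g^k\in\partial f(x^k)$.

{\bf Inner Loop:} Let $w=P_C(x^k-\gamma\beta_kg^k)$. Look for the smallest $j\in\{0,\dots,J\}$ with
\begin{equation}\label{test}
f\big(x^k+\theta^j(w-x^k)\big)\le f(x^k)-\delta\theta^j\la g^k,x^k-w\ra+\nu_k(\gamma).
\end{equation}
If there is none, we say that $\gamma$ is \emph{rejected}: replace it by $\theta\gamma$ and repeat the Inner Loop.

{\bf Iterative Step 2:} Put $\gamma_k=\gamma$, $w^k=w$, $\alpha_k=\theta^j$ and
\[
x^{k+1}=\alpha_kw^k+(1-\alpha_k)x^k .
\]
Increase $k$ by one and return to Iterative Step 1 with the current $\gamma$.
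\end{minipage}}\end{center}

Since $\nu_k(1)=0$, Algorithm B coincides with Algorithm A1 until the first rejection. If $\nabla f$ is $L$-Lipschitz on $C$ and $\theta^J\le2(1-\delta)/(L\hat\beta)$, the descent lemma and Proposition~\ref{proj}(ii) show that no rejection ever occurs. If $w^k=x^k$, then $x^k\in S_*$ and one may stop. The analysis is the same if the algorithm keeps running, so we omit a stopping rule.

\begin{proposition}\label{reject}
For every $\bar x\in C$ there are $r,\bar\gamma,\kappa>0$ with the following property. If $x^k\in B(\bar x,r)$ and a value $\gamma\le\bar\gamma$ is rejected at iteration $k$, then $\gamma>\kappa\eta_k$. In particular, every iteration ends after finitely many rejections.
\end{proposition}
\begin{proof}
Choose $r,G>0$ so that all subgradients of $f$ on $B(\bar x,2r)$ have norm at most $G$. Put
\[
\bar\gamma=\min\big\{1/2,\ r/(\hat\beta G),\ (4G^2\hat\beta)^{-2}\big\}.
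\]
Then $\|w-x^k\|\le\gamma\hat\beta G\le r$. Since \eqref{test} fails for $j=0$,
\[
\tfrac12\min\{\eta_k^2/\gamma,\sqrt\gamma\}\le\nu_k(\gamma)<2G\|w-x^k\|\le2G^2\hat\beta\gamma\le\tfrac12\sqrt\gamma .
\]
The minimum must therefore be $\eta_k^2/\gamma$, and so $\gamma>\kappa\eta_k$ with $\kappa=(4G^2\hat\beta)^{-1/2}$. For the last assertion take $\bar x=x^k$.
\end{proof}

From now on we write
\[
\sigma_k=\alpha_k\gamma_k,\qquad\epsilon_k=\gamma_k\nu_k(\gamma_k),\qquad c=2\hat\beta/\delta .
\]
The sequence $(\gamma_k)_{k\in\NN}$ is nonincreasing, and
\begin{equation}\label{basic}
\theta^J\gamma_k\le\sigma_k\le\gamma_k,\qquad\epsilon_k\le\min\{\eta_k^2,\gamma_k^{3/2}\},\qquad\|x^{k+1}-x^k\|\le\hat\beta\sigma_k\|g^k\| .
\end{equation}
The next lemma adapts the quasi-Fej\'er estimate of \cite{BO}. For $z\in C$, define
\[
V_k(z)=\|x^k-z\|^2+c\gamma_k\big(f_k-f(z)\big).
\]

\begin{lemma}\label{fejer}
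If $z\in C$ and $f(z)\le\min\{f_k,f_{k+1}\}$, then
\begin{equation}\label{V}
V_{k+1}(z)+2\check\beta\sigma_k\la g^k,x^k-z\ra\le V_k(z)+c\epsilon_k .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta_k=\la g^k,x^k-w^k\ra$, which is nonnegative by Proposition~\ref{proj}(ii). Proposition~\ref{proj}(iii) and the convexity of $\|\cdot\|^2$ give
\[
\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\beta_k\sigma_k\big(\Delta_k-\la g^k,x^k-z\ra\big).
\]
By \eqref{test}, $\delta\alpha_k\Delta_k\le f_k-f_{k+1}+\nu_k(\gamma_k)$. Hence
\[
2\beta_k\sigma_k\Delta_k\le c\gamma_k(f_k-f_{k+1})+c\epsilon_k\le c\gamma_k\big(f_k-f(z)\big)-c\gamma_{k+1}\big(f_{k+1}-f(z)\big)+c\epsilon_k .
\]
Finally, $\la g^k,x^k-z\ra\ge f_k-f(z)\ge0$, so its coefficient $\beta_k$ may be replaced by $\check\beta$.
\end{proof}

The values $f_k$ need not decrease, and Example~\ref{ex} shows that we cannot control their growth through the length of the steps. Instead we apply \eqref{V} with an earlier iterate in the role of $z$. This device comes from the last-iterate analysis of subgradient methods \cite{SZ,LRZ}.

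\begin{lemma}\label{last}
Let $K=1+c/(2\check\beta)$. Fix $n\in\NN$ and put $T_k=\sum_{i=k}^{n-1}\sigma_i$. Then
\begin{equation}\label{lastineq}
f_n\le f_m+K\sum_{k=m}^{n-1}\frac{\epsilon_k}{T_k}\qquad\mbox{for all }m\le n .
\end{equation}
\end{lemma}
\begin{proof}
Denote the sum in \eqref{lastineq} by $Q_m$. The inequality holds for $m=n$. Suppose that it fails for some index, let $m<n$ be the largest one, and put $u_k=f_k-f_m$. Then $u_m=0$ and
\begin{equation}\label{uk}
u_k>K(Q_m-Q_k)\ge0\qquad(m<k\le n).
\end{equation}
So Lemma~\ref{fejer} applies with $z=x^m$ for $k=m,\dots,n-1$. We have $V_m(x^m)=0$, $V_n(x^m)\ge0$ and $\la g^k,x^k-x^m\ra\ge u_k$. Summing \eqref{V} therefore gives
\[
2\check\beta\sum_{k=m}^{n-1}\sigma_ku_k\le c\sum_{k=m}^{n-1}\epsilon_k .
\]
By \eqref{test}, $\sigma_k(u_{k+1}-u_k)\le\sigma_k\nu_k(\gamma_k)\le\epsilon_k$. Thus $\sum_{k=m}^{n-1}\sigma_ku_{k+1}\le K\sum_{k=m}^{n-1}\epsilon_k$. On the other hand, \eqref{uk} and $\sigma_k>0$ yield
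\[
\sum_{k=m}^{n-1}\sigma_ku_{k+1}>K\sum_{k=m}^{n-1}\sigma_k\sum_{i=m}^k\frac{\epsilon_i}{T_i}=K\sum_{i=m}^{n-1}\epsilon_i,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{limit}
The sequence $(f_k)_{k\in\NN}$ has a limit in $[-\infty,\infty)$.
\end{lemma}
\begin{proof}
Fix $\tau>0$ and $m<n$, and split the sum in \eqref{lastineq}. The terms with $T_k>\tau$ add up to at most $\tau^{-1}\sum_{k\ge m}\eta_k^2$. For the other terms, \eqref{basic} and $\sigma_k=T_k-T_{k+1}\le T_k$ give
\[
\frac{\epsilon_k}{T_k}\le\theta^{-3J/2}\frac{\sigma_k}{\sqrt{T_k}}\le2\theta^{-3J/2}\big(\sqrt{T_k}-\sqrt{T_{k+1}}\big).
\]
The indices with $T_k\le\tau$ form a final segment of $\{m,\dots,n-1\}$, so these bounds telescope. Hence
\[
\limsup_{n\to\infty}f_n\le f_m+K\Big(\frac1\tau\sum_{k\ge m}\eta_k^2+2\theta^{-3J/2}\sqrt\tau\Big)<\infty .
\]
Take the lower limit as $m\to\infty$, and then let $\tau\to0$.
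\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $f$ be convex, and finite and continuous at each point of $C$. Every sequence $(x^k)_{k\in\NN}$ generated by Algorithm B has the following properties:
\begin{itemize}
\item[\bf(i)] $f(x^k)\to f_*$;
\item[\bf(ii)] if $S_*\ne\emptyset$, then $(x^k)_{k\in\NN}$ converges weakly to a point of $S_*$;
\item[\bf(iii)] if $S_*=\emptyset$, then $\|x^k\|\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\ell$ be the limit given by Lemma~\ref{limit}, and suppose that $\ell>f_*$. Choose $z\in C$ and $a>0$ with $f(z)+2a<\ell$. By continuity there is $\rho>0$ with $f\le f(z)+a$ on $B(z,\rho)$. For all large $k$ we have $f_k\ge f(z)+2a$. For these $k$, Lemma~\ref{fejer} applies, and Lemma~\ref{ball} gives $\la g^k,x^k-z\ra\ge\rho\|g^k\|+a$. Summing \eqref{V}, we obtain
\[
\sum_{k=0}^\infty\sigma_k\big(\rho\|g^k\|+a\big)<\infty .
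\]
By \eqref{basic}, it follows that
\begin{equation}\label{finite}
\sum_{k=0}^\infty\gamma_k<\infty\qquad\mbox{and}\qquad\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty .
\end{equation}
Thus $(x^k)_{k\in\NN}$ converges strongly to some $\bar x\in C$.

Take $r,\bar\gamma,\kappa$ from Proposition~\ref{reject}, and take $k_0$ such that $x^k\in B(\bar x,r)$ and $\gamma_k\le\bar\gamma$ for all $k\ge k_0$. Since $\gamma_k\to0$, a rejection occurs at some iteration $k_1>k_0$. Given $k\ge k_1$, let $m\le k$ be the last iteration with a rejection. The value $\gamma_m/\theta\le\gamma_{m-1}\le\bar\gamma$ was rejected at iteration $m$. Therefore
\[
\gamma_k=\gamma_m>\theta\kappa\eta_m\ge\theta\kappa\eta_k .
\]
In view of \eqref{eta}, this contradicts \eqref{finite}. So $\ell=f_*$.

(ii) By (i) and the weak lower semicontinuity of $f+I_C$, every weak cluster point of $(x^k)_{k\in\NN}$ lies in $S_*$. For $z\in S_*$, Lemma~\ref{fejer} gives $0\le V_{k+1}(z)\le V_k(z)+c\eta_k^2$, so $(V_k(z))_{k\in\NN}$ converges. Since $\gamma_k(f_k-f_*)\to0$, the sequence $(\|x^k-z\|)_{k\in\NN}$ converges too. Now apply Lemma~\ref{opial}.

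(iii) A bounded subsequence would have a weak cluster point. By (i) and weak lower semicontinuity, that point would solve \eqref{P}.
\end{proof}

\section{Rates of Convergence}

\subsection{Some Comments on Moduli of Continuity}

Throughout this section $S_*\neq\emptyset$. A \emph{modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We allow $\omega(0)>0$. For a modulus, $t/\omega(t)$ is nondecreasing on $(0,\infty)$, and
\begin{equation}\label{conc}
\omega(\tau)\min\{1,t/\tau\}\le\omega(t)\le\omega(\tau)(1+t/\tau)\qquad(t\ge0,\ \tau>0).
\end{equation}
We assume that
\begin{equation}\label{mod}
\|g-g'\|\le\omega(\|x-x'\|)\qquad\mbox{for all }x,x'\in X,\ g\in\partial f(x),\ g'\in\partial f(x'),
\end{equation}
where $X\subset C$ is a convex set that contains the iterates and all projected points computed by the algorithm.

The proof of Lemma~\ref{fejer} also applies to Algorithm A1, with $\gamma_k=1$ and $\epsilon_k=0$. So both algorithms generate bounded sequences. If $\partial f$ is bounded on bounded subsets of $C$, the projected points are bounded as well. We may then take $X$ bounded, and \eqref{mod} holds with a constant $\omega$. Under the hypothesis of \cite{BO}, $\nabla f$ is bounded and uniformly continuous on bounded convex sets, and \eqref{mod} holds with a modulus such that $\omega(t)\to0$ as $t\to0$.

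We call a positive constant \emph{uniform} if it depends only on the parameters of the algorithm, on $\omega(1)$, and on upper bounds for $\operatorname{dist}(x^0,S_*)$ and $f_0-f_*$.

\subsection{The Rate of the Classical Method}

For H\"older gradients, upper bounds of the following order are known for other stepsize rules \cite{Bredies,OLLTP}.

\begin{theorem}\label{rateA}
Let $\omega$ be a modulus.
\begin{itemize}
\item[\bf(i)] If $f$ is Gateaux differentiable on $C$ and \eqref{mod} holds, then the iterates of Algorithm A1 satisfy $f(x^n)-f_*\le M\omega(1/n)$ for all $n\ge1$, with a uniform constant $M$.
\item[\bf(ii)] Let $\beta_k\equiv\beta$, and suppose that $\omega(t)/t\to\infty$ as $t\to0$. For every large $n$ there are a differentiable convex function $f$ on $C=\RR^2$, satisfying \eqref{mod} with $X=\RR^2$, and a point $x^0$ with $\operatorname{dist}(x^0,S_*)\le3$ and $f_0-f_*\le\omega(1)$, such that Algorithm A1 gives
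\[
f(x^n)-f_*\ge M'\omega(1/n).
\]
Here $M'>0$ depends only on $\theta$ and $\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The numbers $u_k=f_k-f_*$ are nonincreasing, and we may assume that $u_n>0$. Let $z=P_{S_*}(x^0)$ and $r=V_0(z)^{1/2}$, so that $\|x^k-z\|\le r$ for all $k$. Fix $k<n$, and put $s=\|x^k-w^k\|>0$ and $\Delta=\la\nabla f(x^k),x^k-w^k\ra$. By convexity and Proposition~\ref{proj},
\begin{equation}\label{gap}
s^2\le\hat\beta\Delta,\qquad u_k\le\Delta+\la\nabla f(x^k),w^k-z\ra\le\Delta+rs/\check\beta .
\end{equation}

\noindent{\bf Case 1:} $\alpha_k=1$. Then $\delta\Delta\le u_k-u_{k+1}\le u_0$. By \eqref{gap},
\[
u_k\le\Big(\sqrt{u_0/\delta}+r\hat\beta^{1/2}/\check\beta\Big)\sqrt\Delta .
\]
So $u_k-u_{k+1}$ is at least a uniform constant times $u_k^2$.

\medskip
\noindent{\bf Case 2:} $\alpha_k<1$. Put $q=\Delta/s\ge s/\hat\beta$. If $s\le1$, then \eqref{gap} gives $u_k\le(1+r\hat\beta/\check\beta)q$. If $s>1$, then $u_k\le\hat\beta u_0q$. Hence $u_k\le M_1q$ with $M_1$ uniform. The step $a=\alpha_k/\theta$ failed the Armijo test, so
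\[
-\delta a\Delta<f\big(x^k+a(w^k-x^k)\big)-f_k\le-a\Delta+as\,\omega(as).
\]
With $\omega_n=\omega(1/n)$, this and \eqref{conc} give $(1-\delta)q<\omega_n(1+nas)$. If $u_n\le2M_1\omega_n/(1-\delta)$, there is nothing left to prove. Otherwise $\omega_n<(1-\delta)q/2$. Then $as>(1-\delta)q/(2n\omega_n)$, and
\[
u_k-u_{k+1}\ge\delta\theta asq\ge\frac{\delta\theta(1-\delta)}{2M_1^2}\cdot\frac{u_k^2}{n\omega_n}.
\]

Since $n\omega_n\ge\omega(1)$, both cases give $u_k-u_{k+1}\ge u_k^2/(M_2n\omega_n)$ with $M_2$ uniform. Thus $1/u_{k+1}-1/u_k\ge1/(M_2n\omega_n)$ for all $k<n$, and summation yields $u_n\le M_2\omega_n$.

\medskip
(ii) Put $\mu=\sqrt{\delta/(1-\delta)}$ and $\tau=1/(2(1+\mu)n)$. For large $n$ we have $4(1+\mu)\tau/\beta\le\omega(\tau)$. So there is a largest $j\in\NN$ for which $G:=2\tau/(\beta\theta^j)$ satisfies $2(1+\mu)G\le\omega(\tau)$. For this $j$ we also have $2(1+\mu)G>\theta\omega(\tau)$. Define
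\[
f(s,\xi)=G\big(\mu h_1(s)+h_\tau(\xi)\big),\qquad x^0=(2,\tau).
\]
Then $S_*=\{0\}$, $f_*=0$, $\|x^0\|\le3$ and $f_0\le\omega(1)$. The gradients at two points at distance $t$ differ by at most $2(1+\mu)G\min\{1,t/\tau\}$, which is at most $\omega(t)$ by \eqref{conc}.

We claim that $x^k=(2-2\mu\tau k,(-1)^k\tau)$ for $k\le n$. All these points have first coordinate at least $1$. Suppose that the claim holds for some $k<n$. Then $\nabla f(x^k)=G(\mu,(-1)^k)$. Since $\delta(1+\mu^2)=\mu^2$, the Armijo test at $x^k-t\nabla f(x^k)$ asks for a decrease of at least $G^2\mu^2t$. For $t=\beta\theta^j=2\tau/G$, the second coordinate only changes sign, and the decrease equals $G^2\mu^2t$. For larger $t$, the first term of $f$ decreases by at most $G^2\mu^2t$, while the second strictly increases. So the search selects $t=2\tau/G$, which proves the claim. Finally,
\[
f(x^n)\ge\frac{G\mu}2\ge\frac{\theta\mu\,\omega(\tau)}{4(1+\mu)}\ge\frac{\theta\mu}{8(1+\mu)^2}\,\omega(1/n).\qedhere
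\]
\end{proof}

\subsection{The Rate of the Safeguarded Method}

We now take
\begin{equation}\label{choice}
\eta_k=\frac1{\sqrt{k+3}\,\log(k+3)} .
\end{equation}
This sequence is decreasing, is bounded by $1$, and satisfies \eqref{eta}.

\begin{lemma}\label{steps}
Assume \eqref{mod} and \eqref{choice}, and put $\lambda_k=\eta_k/\omega(\eta_k)$. There is a uniform constant $c_1$ such that Algorithm B satisfies $\sigma_k\ge c_1\lambda_k$ for all $k$.
\end{lemma}
\begin{proof}
The sequence $(\lambda_k)_{k\in\NN}$ is nonincreasing, and $\omega(1)\lambda_k\le1$. Suppose that a value $\gamma<1$, and hence $\gamma\le\theta$, is rejected at iteration $k$. Put $s=\|w-x^k\|$ and $b=(1-\delta)/\hat\beta$, and take $g\in\partial f(w)$. Since \eqref{test} fails for $j=0$, Proposition~\ref{proj}(ii) and \eqref{mod} give
\[
0<\nu_k(\gamma)<\la g-g^k,w-x^k\ra-(1-\delta)\la g^k,x^k-w\ra\le s\,\omega(s)-\frac{bs^2}\gamma .
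\]
If $s\ge\eta_k$, then $\gamma>bs/\omega(s)\ge b\lambda_k$. If $s<\eta_k$, we bound $\omega(s)$ by $\omega(\eta_k)$ and maximize over $s$, which gives
\[
(1-\theta)\min\{\eta_k^2/\gamma,\sqrt\gamma\}<\frac{\gamma\,\omega(\eta_k)^2}{4b}.
\]
According to which term attains the minimum,
\[
\gamma>2\sqrt{b(1-\theta)}\,\lambda_k\qquad\mbox{or}\qquad\gamma>\frac{16b^2(1-\theta)^2}{\omega(1)^4}\ge\frac{16b^2(1-\theta)^2}{\omega(1)^3}\,\lambda_k .
\]
So there is a uniform constant $c_0\le\omega(1)$ such that every value rejected at iteration $k$, including the value $1$, is at least $c_0\lambda_k$. Now $\gamma_k$ equals either $1$ or $\theta$ times a value rejected at some iteration $m\le k$. In both cases $\gamma_k\ge\theta c_0\lambda_k$, and we may take $c_1=\theta^{J+1}c_0$.
\end{proof}

\begin{theorem}\label{rateB}
Assume \eqref{mod} and \eqref{choice}. The iterates of Algorithm B satisfy
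\begin{equation}\label{rate}
f(x^n)-f_*\le M_n\,\frac{\omega(\eta_n)}{n\,\eta_n}\qquad(n\ge1),
\end{equation}
where $(M_n)_{n\ge1}$ is bounded by a uniform constant and tends to $0$. In particular, if $\omega(t)=Lt^p$ with $0\le p\le1$, then
\[
f(x^n)-f_*=o\big(n^{-(1+p)/2}(\log n)^{1-p}\big).
\]
The first $n$ iterations use $n$ subgradients and $n+O(\log n)$ projections, with at most $J+1$ new function values per projection.
\end{theorem}
\begin{proof}
Summing \eqref{V} with $z=P_{S_*}(x^0)$ shows that $\sum_k\sigma_k(f_k-f_*)$ is at most a uniform constant. Hence the tails
\[
R_n=\sum_{k\ge n/2}\sigma_k(f_k-f_*)
\]
obey the same bound and tend to $0$. Let $m$ minimize $f_k$ over the integers in $[n/2,n]$. There are at least $n/2$ such integers, and Lemma~\ref{steps} gives $\sigma_k\ge c_1\lambda_n$ for each of them. Therefore
\[
f_m-f_*\le\frac{2R_n}{c_1n\lambda_n}.
\]
In Lemma~\ref{last} we have $T_k\ge c_1\lambda_n(n-k)$ and $\epsilon_k\le\eta_{\lceil n/2\rceil}^2$ for $m\le k<n$. So
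\[
f_n-f_m\le\frac{K\eta_{\lceil n/2\rceil}^2(1+\log n)}{c_1\lambda_n}.
\]
Adding these two estimates proves \eqref{rate} with
\[
M_n=\frac1{c_1}\Big(2R_n+Kn\,\eta_{\lceil n/2\rceil}^2(1+\log n)\Big).
\]
By \eqref{choice}, the second term is $O(1/\log n)$. Finally, the number of rejections up to iteration $n$ is $\log_{1/\theta}(1/\gamma_n)$. This is $O(\log n)$, because $\gamma_n\ge c_1\lambda_n\ge c_1\eta_n/\omega(1)$.
\end{proof}

For large $n$ we have $\eta_n\ge1/n$, and hence $\omega(\eta_n)/(n\eta_n)\le\omega(1/n)$. So the bound for Algorithm B is never of larger order than the bound for Algorithm A1. For $p=1$ it is the rate $o(1/n)$ of \cite{Salzo}. For $0<p<1$, the uniformity of the constants makes \eqref{rate} directly comparable with Theorem~\ref{rateA}(ii). The safeguard reduces the worst-case error by a factor of order at least $(\sqrt n/\log n)^{1-p}$.

\section{Final Remarks}

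A limit on the number of trials and a vanishing tolerance are enough to make the Armijo search along the feasible direction converge for every continuous convex objective. The tolerance cannot be omitted. If $\nu_k$ is replaced by $0$ in the example of Proposition~\ref{fail}, Algorithm B tries stepsizes $\beta_k\theta^i$ without skipping any exponent. It accepts $t_k$ first, and so it generates the same sequence as Algorithm A1.

The convergence in Theorem~\ref{main}(ii) need not be strong. Take $f=\frac12\operatorname{dist}(\cdot,H)^2$ for a closed hyperplane $H$, with $\beta_k\equiv1$ and $\delta\le1/2$. The first trial is then always accepted, and Algorithm B is the method of alternating projections. Hundal \cite{Hundal} constructed a hyperplane and a closed convex cone for which that method does not converge in norm.

For $p=0$ the rate in Theorem~\ref{rateB} is optimal among first-order methods, up to the logarithm \cite{NY}. We make no such claim for $p>0$, where methods with momentum are faster \cite{Nesterov}. The constant in \eqref{rate} contains the factor $\theta^{-J}$, so a large $J$ keeps the method equal to Algorithm A1 for longer but weakens the bound. We do not know whether another choice of tolerance removes the logarithm while preserving weak convergence of the whole sequence.

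\end{document}
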